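# Online Convex Optimization with Inexact Quantum Evaluation Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Yang, Zhang and Li showed that four queries per round to an exact quantum evaluation oracle give $O(\sqrt T)$ regret in online convex optimization. We strengthen this theorem to oracles whose values carry an adversarial error of size $\theta$. In dimension $n$, we give an algorithm that makes one query per round and has expected regret $O(\sqrt T+n\theta T\log^3(2nT))$. Optimal regret therefore survives errors of order $1/(n\sqrt T)$, up to logarithms, and we prove that this tolerance is best possible. We also determine the minimax regret up to logarithmic factors for all $n$, $T$ and $\theta$, both with one query per round and with at least logarithmically many. The two rates differ polynomially.

## 1 Introduction

Gradient methods underlie much of machine learning, but in many applications only function values are available. A quantum computer can evaluate a function in superposition and read a gradient from the resulting phases [3]. He, Yang, Zhang and Li [1] brought this idea to online convex optimization (OCO). With four quantum evaluations per round they obtain $O(\sqrt T)$ regret, with no dependence on the dimension.

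This regret already matches the full-information lower bound. However, the theorem assumes exact evaluations, whereas a loss computed by a simulation or a numerical solver is known only approximately. In this paper we reach the same regret with a single query per round, to an oracle that is as inaccurate as any such algorithm can allow, up to logarithms. We also find how the regret grows beyond that accuracy.

There are two technical difficulties. First, evaluation errors enter a quantum algorithm nonlinearly, through phases. We randomize the phase frequency so that the mean of the gradient estimate is linear in the oracle, up to a negligible term. Second, smoothing suppresses errors but distorts the loss, and the usual balance at a fixed radius is suboptimal for long horizons. We learn the smoothing covariance online, and show that the curvature which forces it to shrink also pays for the resulting bias.

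Section 1 continues with the model, the results and related work. Section 2 treats one query per round, Section 3 treats several, and Section 4 gives the lower bounds. Theorems are proved in the text and lemmas in Appendix A.

### 1.1 Problem Setting and Our Results

Let $K\subseteq\mathbb R^n$ be a compact convex set that contains $0$ and lies in the Euclidean ball of radius $D$ about $0$. In round $t$ the player commits to $x_t\in K$. The adversary then chooses a convex $G$-Lipschitz loss $f_t:\mathbb R^n\to\mathbb R$ and a Borel function $F_t$ with $\sup_x|F_t(x)-f_t(x)|\le\theta$. The player may make $k$ queries to
$$Q_t:|x\rangle|q\rangle\mapsto|x\rangle|q+F_t(x)\rangle,$$
and may keep quantum memory between rounds. As in the algorithm of [1], queries may fall outside $K$. The player knows $K,G,T$ and $\theta>0$. An exact oracle satisfies the assumption for every $\theta$.

We measure performance by
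$$R_T=\max_{y\in K}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(y)\big),$$
which is the expected regret when the losses are fixed in advance. We normalize $G=D=1$. For general values, replace $\theta$ by $\theta/(GD)$ and multiply the bounds by $GD$.

Throughout, $\ell=C_0\log(2nkT)$ for a sufficiently large absolute constant $C_0$. The letters $C,c$ denote positive absolute constants that do not depend on $C_0$. A tilde hides powers of $\ell$.

**Result 1.** (Informal version of Theorem 2) One query per round suffices for $R_T=O(\sqrt T+n\theta T\log^3(2nT))$.

**Result 2.** (Informal version of Theorems 1–4) On the unit ball, the minimax value of $R_T$ is
$$\widetilde\Theta\Big(\sqrt T+\min\big\{T,\ n\theta T,\ n^{1/4}\theta^{1/2}T+(n\theta)^{1/2}T^{3/4}\big\}\Big)\qquad\text{if }k=1,$$
$$\widetilde\Theta\Big(\sqrt T+\min\big\{T,\ n\theta T,\ n^{1/4}\theta^{1/2}T+(n\theta/k)^{1/3}T^{2/3}\big\}\Big)\qquad\text{if }k\ge C\ell .$$
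The upper bounds hold for every $K$.

These results have three consequences.

- **The critical error is $\widetilde\Theta(1/(n\sqrt T))$.** If $\theta\le1/(n\sqrt T\ell^3)$, one query gives regret $O(\sqrt T)$. If $\theta=N/(n\sqrt T)$ with $N\ge1$, every $k$-query algorithm has regret $\widetilde\Omega(\min\{T,(N/k)^{1/3}\sqrt T\})$.
- **Beyond this level, a few extra queries can help polynomially.** For $n\ge T^2$ and $\theta=1/n$, one query gives regret $\widetilde\Theta(T)$, while logarithmically many give $\widetilde\Theta(T^{2/3})$.
- **Offline optimization improves too.** Averaging the iterates minimizes a fixed function to expected accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ queries of error $\widetilde\Theta(\varepsilon/n)$.

### 1.2 Related work

Online gradient descent is due to Zinkevich [2]. With two exact classical evaluations per round, the optimal rate has an extra factor $\sqrt n$ [12, 13]. The algorithm of [1] removes this factor using Jordan's gradient estimator [3], which was analyzed and extended in [4, 5, 6].

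The closest results on inexact evaluations are offline. For target accuracy $\varepsilon$, they compare with ours as follows, omitting logarithms.

| Method | Queries | Error tolerated |
|---|---|---|
| Classical annealing [10] | $n^{4.5}$ | $\varepsilon/n$ |
| Quantum annealing by hit-and-run [9] | $n^3$ | $\varepsilon/n$ |
| Quantum Hamiltonian descent [8] | $n^{1.5}/\varepsilon^2$ | $\varepsilon^3/n^{1.5}$ |
| Quantum subgradient method [7] | $1/\varepsilon^2$ | $\varepsilon^5/n^{4.5}$ |
| Theorem 2 | $1/\varepsilon^2$ | $\varepsilon/n$ |

Augustino et al. [7] analyze an algorithm similar to that of [1] under noise. At $\varepsilon=T^{-1/2}$ their tolerance is $n^{-4.5}T^{-2.5}$, against our $n^{-1}T^{-1/2}$. Risteski and Li [11] showed that polynomially many classical queries tolerate error $\max\{\varepsilon/n,\varepsilon^2/\sqrt n\}$ and essentially no more. The terms $n\theta T$ and $n^{1/4}\theta^{1/2}T$ in our lower bound extend their obstruction to quantum queries.

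We borrow several techniques.

- The mean of our estimator is a clipped two-point estimator, controlled by concentration as in [12].
- Adding Hessian estimates to an inverse covariance comes from second-order bandit methods [14, 15]. Lemma 2 is a relative of the regret switching lemma of Bakhtiari et al. [15], although we need neither their focus region nor their restarts.
- The covariance update is log-determinant mirror descent, as used in [16].
- Section 3 encodes means in phases, as in [4, 21].
- Section 4 uses wall functions in the spirit of [11, 17], the hybrid method [18], Assouad's sign-flipping argument, and the freedom of purification exploited in noisy metrology [19].

## 2 Online convex optimization with one quantum query per round

The goal of this section is Result 1. We construct a gradient estimator in Subsection 2.1. We combine it with fixed smoothing in Subsection 2.2 and with adaptive smoothing in Subsection 2.3. The subscript $t$ is dropped in statements about a single round.

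We use real-valued registers, with state spaces $L^2$. Suppose the value register holds $e^{-i\lambda q}\chi(q)$, for a wide smooth window $\chi$. One query then applies the phase $e^{i\lambda F(x)}$ and shifts the window by $F(x)$. Replacing this shift by $F(x_0)$, for a fixed $x_0$, costs at most $\|\chi'\|_2(\|x-x_0\|+2\theta)$ in norm. On the Gaussian states below this is arbitrarily small, uniformly in $F$. A total variation error of $T^{-2}$ per round changes $R_T$ by $O(1)$, so we treat such *phase queries* as exact.

Write $h^{(s)}(x)=\mathbb E\,h(x+sz)$ with $z\sim N(0,I)$. The function $f^{(s)}$ is convex and $1$-Lipschitz, and its derivatives of every positive order are bounded. It satisfies $f\le f^{(s)}\le f+s\sqrt n$. Stein's identity (Gaussian integration by parts) gives $\nabla^2f^{(s)}\preceq I/s$ and $\|\nabla F^{(s)}-\nabla f^{(s)}\|\le\theta/s$. Hence, for $x,y\in K$,
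$$f(x)-f(y)\le\langle\nabla F^{(s)}(x),x-y\rangle+s\sqrt n+2\theta/s.\tag{1}$$
We also use the standard bound [2] for $x_1=0$ and $x_{t+1}=\Pi_K(x_t-\eta g_t)$, where $\Pi_K$ is Euclidean projection:
$$\sum_t\langle g_t,x_t-y\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|g_t\|^2\qquad(y\in K).\tag{2}$$

### 2.1 Gradient estimation

For a width $\sigma>0$, put
$$M=4\theta\sqrt\ell,\qquad\tau=\min\{\theta,\sigma/\sqrt n\},\qquad c_*=\Big(1+\frac{\tau^2}{4\sigma^2}\Big)^{(n+2)/2}\le e^{3/8}.$$
Let $\psi_\sigma$ be the square root of the density of $N(0,\sigma^2I_n)$.

> **Algorithm 1** $\mathrm{Grad}(x,\sigma)$
>
> 1. Draw an odd positive integer $J$ with $\Pr[J=j]=8/(\pi j)^2$. Set $\lambda=\pi J/(4M)$.
> 2. Use a phase query to prepare $\Psi(w)=\psi_\sigma(w)e^{i\lambda F(x+w)}$.
> 3. Apply the unitary Fourier transform with kernel proportional to $e^{-i\langle p,w\rangle}$, and measure $p$.
> 4. Return $g=2c_*\cos(\pi J/4)\,e^{-\tau^2\|p\|^2/2}\,p/\lambda$.

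Only Step 2 calls the oracle, and it does so once.

**Lemma 1.** There is $s\in[\sigma,2\sigma]$, independent of $x$ and $F$, such that the output of Algorithm 1 satisfies
$$\|\mathbb Eg-\nabla F^{(s)}(x)\|\le6e^{-\ell},\qquad\mathbb E\|g\|^2\le C\Big(1+\frac{n\ell\theta^2}{\sigma^2}\Big),\qquad\|g\|\le C\sqrt\ell\Big(1+\frac{\theta\sqrt n}\sigma\Big).$$

### 2.2 Fixed smoothing

**Theorem 1.** With one query per round, online gradient descent with $g_t=\mathrm{Grad}(x_t,\sigma)$ and suitable $\sigma,\eta$ achieves
$$R_T\le C\big(\sqrt T+n^{1/4}\theta^{1/2}T+\ell^{1/4}(n\theta)^{1/2}T^{3/4}\big).$$

*Proof.* Let $V^2$ be the second-moment bound in Lemma 1, and take $\eta=1/(V\sqrt T)$. By (1), (2) and Lemma 1,
$$R_T\le C\Big(\sqrt T+T\sigma\sqrt n+\frac{\theta(T+\sqrt{n\ell T})}\sigma\Big).$$
Choose $\sigma^2=\theta(n^{-1/2}+\sqrt{\ell/T})$. ∎

*Remark.* Let $\xi_t$ be $g_t$ minus its conditional mean. The realized regret is at most the right side of (2), plus the deterministic smoothing and bias terms, plus $|\sum_t\langle\xi_t,x_t\rangle|+\|\sum_t\xi_t\|$. The last expression has mean at most $2V\sqrt T$. By Markov's inequality, Theorem 1 with $\theta\to0$ gives regret $O(\sqrt T/\delta)$ with probability $1-\delta$. This recovers Theorem 2 of [1] with one query in place of four.

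### 2.3 Adaptive smoothing

For long horizons, Theorem 1 needs $\theta\le1/(\sqrt n\,T)$ to give optimal regret. To do better, we run Algorithm 1 at a random point whose covariance adapts to the losses. For the algorithm and the two lemmas below, assume
$$T\ge n,\qquad\frac1{n\ell^3\sqrt T}\le\theta\le\frac1n,\tag{3}$$
and set
$$d=n+2,\qquad\sigma=\theta\sqrt{n\ell},\qquad\gamma=\frac1{\theta T\ell^2},\qquad\kappa=\frac1{d\ell^5}.$$
These parameters and their reciprocals are bounded by fixed polynomials in $n,T,\ell$. Taking $C_0$ large therefore makes $e^{-\ell}$ smaller than any fixed monomial in them.

> **Algorithm 2** Gradient descent with adaptive smoothing
>
> Start from $x_1=0$ and $\Sigma_1=(\kappa/d)I_d$. For $t=1,\dots,T$:
>
> 1. Play $x_t$. Let $P_t=[\,I_n,\ -x_t,\ 0\,]\in\mathbb R^{n\times d}$.
> 2. Draw $W_t\sim N(0,\Sigma_t)$, and let $g_t=\mathrm{Grad}(x_t+P_tW_t,\sigma)$.
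> 3. Set $x_{t+1}=\Pi_K(x_t-g_t/\sqrt T)$.
> 4. Set $u_t=P_t^\top g_t$ if $\|W_t\|^2\le8\kappa\ell$, and $u_t=0$ otherwise.
> 5. Let $\widehat H_t$ solve $\Sigma_t\widehat H_t+\widehat H_t\Sigma_t=u_tW_t^\top+W_tu_t^\top$.
> 6. Set $\Sigma_{t+1}=(\Sigma_t^{-1}+\gamma\widehat H_t+\alpha_tI)^{-1}$, where $\alpha_t$ is the unique real number making this matrix positive definite with trace $\kappa$.

Each round uses one query. The first extra coordinate lets one vector $Y=(y,1,0)$ represent a comparator in every round, since $P_tY=y-x_t$. The second stores unused variance.

Let $\mathbb E_t$ condition on the past and on $(f_t,F_t)$. With $s$ from Lemma 1, define
$$\varphi_t(w)=f_t^{(s)}(x_t+P_tw),\qquad H_t=\mathbb E_t\nabla^2\varphi_t(W_t).$$
Since $\|P_t\|\le\sqrt2$, we have $0\preceq\nabla^2\varphi_t\preceq(2/\sigma)I$. The last row and column of $H_t$ vanish. For a fixed $y\in K$, put
$$r_t=(Y^\top\Sigma_t^{-1}Y)^{1/2},\qquad\Gamma_t=Y^\top H_tY/r_t\ge0.$$

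The next lemma is a subgradient bound with a negative curvature term.

**Lemma 2.** In every round of Algorithm 2,
$$f_t(x_t)-f_t(y)\le\mathbb E_t\langle g_t,x_t-y\rangle+2\operatorname{tr}(\Sigma_tH_t)+\theta r_t-\frac{\Gamma_t}{2\sqrt\ell}+3n\theta\sqrt\ell.$$

One family of potentials controls both the smoothing cost $\operatorname{tr}(\Sigma_tH_t)$ and the bias $\theta r_t$.

**Lemma 3.** Fix $U\succ0$ with $\operatorname{tr}U=\kappa$, and let $Z_t=\operatorname{tr}(U\Sigma_t^{-1})-\log\det(U\Sigma_t^{-1})$. Then $Z_t\ge\max\{d,\frac12\operatorname{tr}(U\Sigma_t^{-1})\}$, and
$$\mathbb E_tZ_{t+1}\le(1+1/T)Z_t+\gamma\operatorname{tr}\big((U-\Sigma_t)H_t\big).$$

We can now prove the main theorem.

**Theorem 2.** For all $n,T,\theta$, there is an algorithm that makes one query per round and achieves
$$R_T\le C\big(\sqrt T+n\theta T\ell^3\big).$$

*Proof.* If $T\le n$, both error terms in Theorem 1 are at most $\ell^{1/4}(\sqrt T\cdot n\theta T)^{1/2}$, and the claim follows. If $n\theta\ge1$, it follows from $R_T\le2T$. Otherwise we increase $\theta$ if necessary so that (3) holds, which changes the claimed bound by at most $C\sqrt T$. We then run Algorithm 2.

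Fix $y\in K$. Let $\mathbf e$ be the last basis vector of $\mathbb R^d$, and define
$$U_0=e^{-\ell}I+(\kappa-de^{-\ell})\mathbf e\mathbf e^\top,\qquad U_1=U_0+\frac\kappa4\big(YY^\top-\|Y\|^2\mathbf e\mathbf e^\top\big).$$
Both matrices have trace $\kappa$. Since $de^{-\ell}\le\kappa/2$ and $\|Y\|^2\le2$, we have $U_0\succeq e^{-\ell}I$ and $U_1\succeq e^{-\ell}I+\frac\kappa4YY^\top$. For either choice, $Z_1\le2d\ell$ and $\gamma e^{-\ell}\operatorname{tr}H_t\le1/T\le Z_t/T$.

*The smoothing cost.* With $U=U_0$, Lemma 3 gives
$$\mathbb E_tZ_{t+1}\le(1+2/T)Z_t-\gamma\operatorname{tr}(\Sigma_tH_t).$$
Thus $\mathbb EZ_t\le e^2Z_1$. Summing over $t$,
$$\sum_t\mathbb E\operatorname{tr}(\Sigma_tH_t)\le Cd\ell/\gamma\le Cn\theta T\ell^3.\tag{4}$$

*The bias.* With $U=U_1$, put $\bar r_t=\sqrt{8Z_t/\kappa}$. Lemma 3 gives $\bar r_t\ge r_t$ and
$$\mathbb E_t\bar r_{t+1}^2\le(1+2/T)\bar r_t^2+2\gamma Y^\top H_tY.$$
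By concavity of the square root, $\mathbb E_t\bar r_{t+1}\le(1+1/T)\bar r_t+\gamma\Gamma_t$. Since $\bar r_1\le4d\ell^3$, every $t\le T$ satisfies $\mathbb Er_t\le e\,(4d\ell^3+\gamma\sum_j\mathbb E\Gamma_j)$. Therefore
$$\theta\sum_t\mathbb Er_t\le Cn\theta T\ell^3+\frac e{\ell^2}\sum_t\mathbb E\Gamma_t.\tag{5}$$

Now sum Lemma 2 over $t$ and insert (4) and (5). The terms in $\Gamma_t$ have a nonpositive total, because $e/\ell^2\le1/(2\sqrt\ell)$. Lemma 1 gives $\mathbb E\|g_t\|^2\le C$, so (2) bounds the inner products by $C\sqrt T$. ∎

## 3 Online convex optimization with several quantum queries per round

This section proves the remaining upper bound in Result 2. With logarithmically many queries we can apply the phase of $F^{(\theta)}$, which is $2$-Lipschitz however irregular $F$ is. Such phases can be accumulated over many rounds before measuring.

**Lemma 4.** There are absolute constants $C_1,c>0$ with the following property. If $k\ge C_1\ell$ and $\lambda=ck/M$, then $k$ queries implement $|x\rangle\mapsto e^{i\lambda F^{(\theta)}(x)}|x\rangle$ with error at most $Cke^{-\ell}$ in diamond norm.

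> **Algorithm 3** Gradient descent with coherent blocks
>
> Start from $x=0$. Split the rounds into blocks of length $L$, the last possibly shorter. For each block:
>
> 1. Prepare $\psi_\sigma(w)$.
> 2. In each round $t$ of the block, play $x$ and apply $e^{i\lambda F_t^{(\theta)}(x+w)}$ using Lemma 4.
> 3. Measure the Fourier variable $p$. Set $g=p/\lambda$ and $x\leftarrow\Pi_K(x-g/\sqrt{LT})$.

**Theorem 3.** If $k\ge C_1\ell$, Algorithm 3 with suitable $\sigma,L$ achieves
$$R_T\le C\big(\sqrt T+n^{1/4}\theta^{1/2}T+\ell^{1/6}(n\theta/k)^{1/3}T^{2/3}\big).$$

*Proof.* Let $\rho=n^{1/4}\theta^{1/2}+(n\theta\sqrt\ell/(kT))^{1/3}$. We may assume $\rho\le1$. Take $\sigma=\rho/\sqrt n\ge\theta$ and $L=\lceil T\rho^2\rceil\le T$. The errors in Lemma 4 change the regret by at most $CkT^2e^{-\ell}\le C$, so we analyze exact phases.

The plays in a block are fixed at its start, and the measurement comes after all its losses are chosen. Condition on these losses, and let $\Phi=\sum_tF_t^{(\theta)}$, summed over the block. The measured state is $\Psi(w)=\psi_\sigma(w)e^{i\lambda\Phi(x+w)}$. By Plancherel's theorem, with $s^2=\sigma^2+\theta^2$,
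$$\mathbb Eg=\frac{\langle\Psi,-i\nabla\Psi\rangle}\lambda=\sum_t\nabla F_t^{(s)}(x),\qquad\mathbb E\|g\|^2=\frac{\|\nabla\Psi\|_2^2}{\lambda^2}\le4L^2+\frac n{4\sigma^2\lambda^2}\le CL^2.$$
The last step uses $\sqrt n/(\sigma\lambda)\le Cn\theta\sqrt\ell/(k\rho)\le CT\rho^2$.

There are at most $2T/L$ blocks. By (1) and (2),
$$R_T\le C\sqrt{LT}+T(s\sqrt n+2\theta/s)\le C(\sqrt T+\rho T).\qquad∎$$

## 4 Lower bounds for quantum evaluation oracles

This section completes Result 2. Here $K$ is the unit ball. We first state a hybrid lemma, then bound how fast a hidden vector can be learned, and finally construct the losses.

**Lemma 5.** Let $(F_t)$ and $(\bar F_t)$ be determined by a random instance. Suppose that for all $t$ and $x$,
$$\Pr[F_t(x)\ne\bar F_t(x)\mid\bar F_1,\dots,\bar F_t]\le\epsilon.$$
Then replacing $(F_t)$ by $(\bar F_t)$ changes the joint law of the instance and the plays by at most $2kT\sqrt\epsilon$ in total variation.

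A *random sign vector* is a uniform element $v$ of $\{\pm n^{-1/2}\}^n$. For $\rho>0$, define
$$h_v(w)=\max\{\langle v,w\rangle/2,\ \|w\|-3\rho\}.$$
This does not depend on $v$ when $\|w\|\ge6\rho$. Partition $\mathbb R^n$ into equal cubes of diameter at most $\theta/2$, and let $[w]$ be the centre of the cube containing $w$.

**Lemma 6.** Let $v$ be a random sign vector. Consider algorithms that start in a state independent of $v$, run for at most $L$ rounds with $k$ queries per round to
$$w\mapsto h_v([w])+e_t([w])+b_t,\tag{6}$$
and output $\widehat w$ with $\|\widehat w\|\le1$. In each case below there is a law for the functions $e_t$ and the constants $b_t$, independent of $v$ and with $|e_t|\le\theta/2$, under which every such algorithm obeys the stated bound.

(a) For any $k$, $\ |\mathbb E\langle v,\widehat w\rangle|\le CkL\rho/(n\theta)$.

(b) For $k=1$, $\ |\mathbb E\langle v,\widehat w\rangle|\le C\sqrt L\,\rho/(n\theta)$.

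**Theorem 4.** Let $\beta=(n\theta/(kT))^{1/3}$. For every algorithm making $k$ queries per round, there are losses and oracles, fixed in advance, for which
$$R_T\ge\frac c\ell\Big(\sqrt T+T\min\{1,\ n\theta,\ n^{1/4}\theta^{1/2}+\beta\}\Big).$$
If $k=1$, the same holds with $\beta=(n\theta)^{1/2}T^{-1/4}$.

*Proof.* By averaging, it suffices to give random instances. Independent random losses $\pm\langle\mathbf e_1,x\rangle$, with $\mathbf e_1$ a unit vector, force regret $c\sqrt T$. This also lets us ignore an additive loss of $1$ in the other bounds.

For $z\in\mathbb R^n$ and $\rho>0$, define the wall
$$V_z(w)=\max\{\langle a,w\rangle:\ \|a\|\le1,\ \langle a,z\rangle\le\rho\}-3\rho.$$
It is convex and $1$-Lipschitz, and $V_z(z)\le-2\rho$. Moreover,
$$-3\rho\le V_z(w)\le\|w\|-3\rho,\quad\text{with equality on the right if }\langle w,z\rangle\le\rho\|w\|.\tag{7}$$

*Step 1: the terms that do not involve $\beta$.* Let $\rho=\min\{1,n\theta,n^{1/4}\theta^{1/2}\}/(12\ell)$. We show that the regret is at least $\rho T-1$.

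If $n<8\ell$, use $f(x)=\|x-u\|$ and $F(x)=\|x\|$ in every round, where $u=\pm\min\{\theta,1\}\mathbf e_1$ has a random sign. The regret is at least $T\min\{\theta,1\}\ge\rho T$.

Otherwise let $a_0=\sqrt{2\ell/n}$ and $b=\max\{a_0,\rho\}\le1/2$. Draw a random sign vector $v$, put $u=-(\rho/b)v\in K$, and use in every round
$$f(x)=\max\{b\langle v,x\rangle,\ V_u(x)\}.$$
Then $f(u)\le-\rho$. Let $\bar F(x)=(\|x\|-3\rho)_+$.

Call $x$ typical if $|\langle v,x\rangle|\le a_0\|x\|$. By Hoeffding's inequality, a fixed $x$ is typical except with probability $2e^{-\ell}$. At a typical point, (7) gives $f(x)=\bar F(x)$ if $\|x\|\ge6\rho$, and $|f(x)-\bar F(x)|\le6\rho ba_0\le\theta$ otherwise. So we may set $F=\bar F$ at typical points and $F=f$ elsewhere.

With the oracle $\bar F$, the plays are independent of $v$, and hence $\mathbb Ef(x_t)\ge0$. Regret lies in $[-2T,2T]$. By Lemma 5, the true expected regret is at least $\rho T-8kT^2\sqrt{2e^{-\ell}}\ge\rho T-1$.

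*Step 2: a construction in stages.* It remains to treat $\beta\ge\max\{T^{-1/2},n^{1/4}\theta^{1/2}\}$. For either definition of $\beta$, this implies $T\le n$. We may also assume $T\ge\ell$, since otherwise the bound $c\sqrt T$ suffices. Put
$$\beta_0=\min\{\beta,1\},\qquad m=\lceil1/(\ell\beta_0^2)\rceil,\qquad\rho=c_1\beta_0/\ell,$$
where $c_1$ is a small absolute constant. Then $m\le2T/\ell\le2n/\ell$ and $m\rho^2\le1/2$. Split the rounds into $m$ stages of length at most $L=\lceil T/m\rceil\le2\ell\beta_0^2T$.

Draw independent random sign vectors $v_1,\dots,v_m$. Let $o_j=-\rho\sum_{i<j}v_i$ and $u=o_{m+1}$. In stage $j$, write $w=x-o_j$ and set
$$f_t(x)=\max\{\langle v_j,w\rangle/2,\ V_{u-o_{j+1}}(w)\},\qquad\bar f_t(x)=h_{v_j}(w).$$
Let $\bar F_t(x)$ be given by (6) with $v=v_j$, using independent noise in different stages. We use the law in Lemma 6(a) for the first definition of $\beta$, and the law in Lemma 6(b) for the second.

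The actual loss is $f_t+b_t$, and the actual oracle is $F_t=\bar F_t+f_t-\bar f_t$. Its error is at most $\theta$. The constants $b_t$ cancel from the regret.

Condition on $v_1,\dots,v_j$ and all the noise. By (7) and Hoeffding's inequality, each fixed $x$ satisfies $f_t(x)=\bar f_t(x)$ except with probability $e^{-n/(2m)}\le\epsilon:=e^{-\ell/4}$. Thus Lemma 5 applies.

*Step 3: the comparator.* We have $u-o_j=(u-o_{j+1})-\rho v_j$, so the wall at $x=u$ is at most $-\rho$. Hence
$$\mathbb Ef_t(u)\le-\frac\rho2+\frac12\mathbb E|\langle v_j,u-o_{j+1}\rangle|\le-\frac\rho2+\frac\rho2\sqrt{m/n}.$$
The variable $\|u\|^2$ has mean $m\rho^2\le1/2$ and variance at most $2m^2\rho^4/n$. Using $(a-\frac12)_+\le a^2/2$, we get $\mathbb E(\|u\|-1)_+\le m^2\rho^4/n\le\rho^2$. Therefore $y=\Pi_K(u)$ satisfies $\mathbb Ef_t(y)\le-\rho/3$.

*Step 4: the player.* Run the algorithm with the oracles $\bar F_t$. For a round $t$ in stage $j$, let $\widehat w=(x_t-o_j)/(6\rho)$ if this vector has norm at most $1$, and let $\widehat w=0$ otherwise. Then $\bar f_t(x_t)\ge3\rho\langle v_j,\widehat w\rangle$.

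Apply Lemma 6 conditionally on the earlier stages. For the first definition of $\beta$ we have $kL\rho/(n\theta)\le2c_1$. For the second we have $\sqrt L\rho/(n\theta)\le2c_1$. For small $c_1$, this gives $\mathbb E\bar f_t(x_t)\ge-\rho/12$.

In this run $x_t$ is independent of the later sign vectors. Also $0\le\bar f_t-f_t\le1+m\rho\le2T$ on $K$. Hence $\mathbb Ef_t(x_t)\ge-\rho/12-2T\epsilon$. By Step 3 and Lemma 5, the true expected regret is at least
$$\rho T/4-2T^2\epsilon-8kT^2\sqrt\epsilon\ \ge\ \rho T/4-1.$$
Together with Step 1 and the bound $c\sqrt T$, this proves the theorem. ∎

## 5 Conclusion

One quantum evaluation per round gives first-order regret as long as its error is below about $GD/(n\sqrt T)$. Polylogarithmically many queries cannot raise this threshold by more than a polylogarithmic factor. Above the threshold, Theorems 1–4 give the minimax regret for $k=1$ and for $k\ge C_1\ell$. When $T\ge n$ they match for every $k$.

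Several questions remain. For $T<n$ and $2\le k<C_1\ell$, we have only shown that the minimax regret lies between the two rates of Result 2. Theorem 2 is a bound in expectation against each fixed comparator, and we have not proved a high-probability version for adaptive adversaries. It would also be useful to confine the queries to $K$, and to find the corresponding rates for strongly convex losses.

## A Proofs of lemmas

### Lemma 1

Define $\Lambda(z)=\mathbb E_J[2\cos(\pi J/4)\sin(\lambda z)/\lambda]$. The Fourier series of the triangle wave gives $\mathbb E\cos(Ja)=1-2|a|/\pi$ for $|a|\le\pi$. Hence, for $|z|\le M$,
$$\Lambda'(z)=\mathbb E\cos\big(\tfrac{\pi J}4(1+z/M)\big)+\mathbb E\cos\big(\tfrac{\pi J}4(1-z/M)\big)=1.$$
Also $\Lambda(0)=0$ and $|\Lambda'|\le2$ everywhere. So $|\Lambda(z)-z|\le3(|z|-M)_+$.

Let $\Delta=F(x+w+a/2)-F(x+w-a/2)$. For fixed $J$ and $a\in\mathbb R^n$, Plancherel's theorem gives
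$$\mathbb E_p\,e^{i\langle p,a\rangle}=\int\overline{\Psi(w-a/2)}\,\Psi(w+a/2)\,dw=e^{-\|a\|^2/(8\sigma^2)}\,\mathbb E_{w\sim N(0,\sigma^2I)}\,e^{i\lambda\Delta}.$$
Stein's identity gives $p\,e^{-\tau^2\|p\|^2/2}=\tau^{-2}\,\mathbb E_{a\sim N(0,\tau^2I)}[a\sin\langle p,a\rangle]$.

Define $\tau_1$ by $\tau_1^{-2}=\tau^{-2}+1/(4\sigma^2)$, so that $c_*=(\tau/\tau_1)^{n+2}$. Combine the two identities, absorb the factor $e^{-\|a\|^2/(8\sigma^2)}$ into the density of $a$, and average over $J$. This yields
$$\mathbb Eg=\tau_1^{-2}\,\mathbb E[a\,\Lambda(\Delta)],\qquad a\sim N(0,\tau_1^2I),\quad w\sim N(0,\sigma^2I).$$
By Stein's identity again, $\tau_1^{-2}\mathbb E[a\Delta]=\nabla F^{(s)}(x)$ with $s^2=\sigma^2+\tau_1^2/4$.

For fixed $w$, the variable $\Delta$ is within $2\theta$ of an odd $1$-Lipschitz function of $a$. Since $M\ge2\theta+2\tau_1\sqrt\ell$, Gaussian concentration gives
$$\Pr[|\Delta|>M+r]\le2e^{-2\ell}e^{-r^2/(2\tau_1^2)}\qquad(r\ge0).$$
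Thus $\mathbb E(|\Delta|-M)_+^2\le4\tau_1^2e^{-2\ell}$. Cauchy–Schwarz in each unit direction now bounds the bias by $6e^{-\ell}$.

For the second moment, fix $J$ and let $\Psi_0$ be $\Psi$ with $f$ in place of $F$. Then $\|\Psi-\Psi_0\|_2\le\lambda\theta$ and $\|\nabla\Psi_0\|_2\le\lambda+\sqrt n/(2\sigma)$. The multiplier $\|p\|e^{-\tau^2\|p\|^2/2}$ is at most $\min\{\|p\|,1/\tau\}$. Therefore
$$\big(\mathbb E[\|g\|^2\mid J]\big)^{1/2}\le\frac C\lambda\Big(\|\nabla\Psi_0\|_2+\frac{\|\Psi-\Psi_0\|_2}\tau\Big)\le C\Big(1+\frac{M\sqrt n}\sigma+\frac\theta\tau\Big).$$
Finally, $\|g\|\le C/(\lambda\tau)\le CM/\tau$ always. Both remaining claims follow from $\theta/\tau\le1+\theta\sqrt n/\sigma$. ∎

### Lemma 2

Consider the nonnegative functions
$$B(w)=\varphi(Y)-\varphi(w)-\langle\nabla\varphi(w),Y-w\rangle,\qquad S(w)=\operatorname{tr}(\Sigma\nabla^2\varphi(w)).$$
The variable $\xi=Y^\top\Sigma^{-1}W/r$ is standard normal. Stein's identity reads $r\,\mathbb E[\xi A(W)]=\mathbb E\langle Y,\nabla A(W)\rangle$ for the smooth functions $A$ used here.

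We have $\nabla B(w)=-\nabla^2\varphi(w)(Y-w)$. A further integration by parts gives
$$\mathbb E[Y^\top\nabla^2\varphi(W)W]=\mathbb E\langle Y,\nabla S(W)\rangle=r\,\mathbb E[\xi S].$$
Consequently $r\,\mathbb E[\xi B]=-Y^\top HY+r\,\mathbb E[\xi S]$, and so
$$\Gamma=\mathbb E[\xi(S-B)]\le2\sqrt\ell\,\mathbb E[S+B]+\mathbb E\big[(|\xi|-2\sqrt\ell)_+(S+B)\big].$$

We have $S\le2/\sigma$, $B\le2\sqrt2\|Y-W\|$, and $\mathbb E(|\xi|-2\sqrt\ell)_+^2\le4e^{-2\ell}$. Hence the last term is at most $C(1+1/\sigma)e^{-\ell}$. Also $\mathbb ES=\mathbb E\langle\nabla\varphi(W),W\rangle=\operatorname{tr}(\Sigma H)$, and $\mathbb E\varphi(W)\ge\varphi(0)$. Rearranging,
$$\varphi(0)-\varphi(Y)\le-\langle\mathbb E\nabla\varphi(W),Y\rangle+2\operatorname{tr}(\Sigma H)-\frac\Gamma{2\sqrt\ell}+C(1+1/\sigma)e^{-\ell}.\tag{8}$$

Let $\phi(w)=(F-f)^{(s)}(x+Pw)$, so that $|\phi|\le\theta$. By Lemma 1, $\mathbb E\langle g,x-y\rangle$ is within $12e^{-\ell}$ of $-\langle\mathbb E\nabla(\varphi+\phi)(W),Y\rangle$. Moreover,
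$$|\langle\mathbb E\nabla\phi(W),Y\rangle|=r\,|\mathbb E[\xi\phi(W)]|\le\theta r.$$
Finally, $f(x)-f(y)\le\varphi(0)-\varphi(Y)+2n\theta\sqrt\ell$. Substitute these facts into (8). The terms containing $e^{-\ell}$ total at most $n\theta$. ∎

### Lemma 3

The lower bound on $Z_t$ follows from $a-\log a\ge\max\{1,a/2\}$, applied to the eigenvalues of $U\Sigma_t^{-1}$.

*Size of the estimate.* In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$, we have $\widehat H_{ij}=(u_iW_j+u_jW_i)/(\lambda_i+\lambda_j)$. Since $2\sqrt{\lambda_i\lambda_j}\le\lambda_i+\lambda_j$,
$$\|\Sigma^{1/2}\widehat H\Sigma^{1/2}\|_F\le\|u\|\,\|W\|.\tag{9}$$
By (3), $\gamma\le n\ell/\sqrt T$. Lemma 1 and the truncation in Step 4 then give
$$\omega:=\gamma\|u\|\|W\|\le C\sqrt{n/(T\ell)}.$$
Hence $\omega\le1/2$ and $2\omega^2\le d/(2T)$.

*Mean of the estimate.* With $\phi$ as in the previous proof, write $\mathbb E[u\mid W]=\nabla(\varphi+\phi)(W)+b(W)$. Jensen's inequality gives $\mathbb Ee^{\|W\|^2/(4\kappa)}\le\sqrt2$, so truncation occurs with probability at most $\sqrt2e^{-2\ell}$. Together with Lemma 1 and $\kappa\ell\le1$, this gives $\mathbb E[\|b(W)\|\|W\|]\le Ce^{-\ell}$.

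Let $H'=\mathbb E\nabla^2\phi(W)$. Stein's identity gives $\mathbb E[\nabla(\varphi+\phi)(W)W^\top]=(H+H')\Sigma$. The equation in Step 5 is linear, so $\mathbb E\widehat H$ equals $H+H'$ plus the contribution of $b$, which is bounded as in (9). Furthermore, with $z=\Sigma^{-1/2}W$,
$$\Sigma^{1/2}H'\Sigma^{1/2}=\mathbb E[\phi(W)(zz^\top-I)],$$
which has operator norm at most $\sqrt2\,\theta$. Thus
$$\|\Sigma^{1/2}(\mathbb E\widehat H-H)\Sigma^{1/2}\|\le\sqrt2\,\theta+Ce^{-\ell}\le2\theta.\tag{10}$$

*The update.* Let $\Sigma'=\Sigma_{t+1}$ and $N=\gamma\widehat H+\alpha I$. Let $\nu_i>-1$ be the eigenvalues of $\Sigma^{1/2}N\Sigma^{1/2}$. The matrix $\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}$ has the same eigenvectors, with eigenvalues $\mu_i=\nu_i/(1+\nu_i)$. Since $\operatorname{tr}\Sigma=\operatorname{tr}\Sigma'$,
$$\frac{\|\mu\|^2}{1+\|\mu\|}\le\sum_i\frac{\mu_i^2}{1-\mu_i}=\sum_i\nu_i\mu_i=\gamma\operatorname{tr}\big(\widehat H(\Sigma-\Sigma')\big)\le\omega\|\mu\|.$$
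Hence $\|\mu\|\le2\omega$ and $\sum_i\nu_i\mu_i\le2\omega^2$. Using $\nu_i-\log(1+\nu_i)\le\nu_i\mu_i$ and $\operatorname{tr}U=\operatorname{tr}\Sigma$, we obtain
$$Z_{t+1}-Z_t=\operatorname{tr}((U-\Sigma)N)+\sum_i\big(\nu_i-\log(1+\nu_i)\big)\le\gamma\operatorname{tr}((U-\Sigma)\widehat H)+\frac{Z_t}{2T}.$$
By (10), replacing $\mathbb E\widehat H$ by $H$ costs at most $2\gamma\theta(\operatorname{tr}(U\Sigma^{-1})+d)\le6\gamma\theta Z_t\le Z_t/(2T)$. ∎

### Lemma 4

We use the following Hamiltonian simulation theorem [20, 22]. If a unitary $\mathcal U$ satisfies $(\langle0|\otimes I)\,\mathcal U\,(|0\rangle\otimes I)=A$ with $A$ Hermitian, then $e^{iaA}$ can be implemented to error $\epsilon$ with $O(|a|+\log(1/\epsilon))$ controlled uses of $\mathcal U$ and $\mathcal U^\dagger$.

Let $\operatorname{clip}$ be projection onto $[-2M,2M]$, and define
$$m(x,z)=\mathbb E_{z'\sim N(0,I)}\operatorname{clip}\big(F(x+\theta z')-F(x+\theta z)\big).$$
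Four queries give such a unitary for the multiplication operator $A=m/(2M)$. Prepare the Gaussian state of $z'$ and compute the two values. Rotate a qubit so that its $|0\rangle$ amplitude is the clipped difference divided by $2M$. Then undo the computation and the preparation.

Narrow wave packets read the values to arbitrary accuracy. The inverse query is $Q$ conjugated by $q\mapsto-q$, and only the rotation needs to be controlled. With one more phase query, we can therefore apply $e^{i\lambda(m(x,z)+F(x+\theta z))}$ to error $e^{-\ell}$. This takes $C(\lambda M+\ell)\le k$ queries for suitable $c$ and $C_1$.

Put the register $z$ in the standard Gaussian state. For each $x$ and $r\ge0$, Gaussian concentration gives
$$\Pr_z\big[|F(x+\theta z)-f^{(\theta)}(x)|>M+r\big]\le2e^{-2\ell}e^{-r^2/(2\theta^2)}.$$
So $|F(x+\theta z)-f^{(\theta)}(x)|\le M$ outside a set of $z$ of probability $2e^{-2\ell}$. For such $z$, the same tail bound for $z'$ gives
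$$|m(x,z)+F(x+\theta z)-F^{(\theta)}(x)|\le C\theta e^{-2\ell}.$$
For each $x$, the resulting state is thus within $Cke^{-\ell}$ of the desired one. Both phase operators are block diagonal in $x$, so the bound holds for all inputs, including entangled ones. ∎

### Lemma 5

This is the hybrid argument of [18]. Defer all measurements. The two final states differ by at most the sum, over queries, of $2\|\Pi\bar\Psi\|$. Here $\bar\Psi$ is the state before that query in the run with $(\bar F_t)$, and $\Pi$ projects onto the points where the two oracles differ. In round $t$, the state $\bar\Psi$ is determined by $\bar F_1,\dots,\bar F_t$. Hence $\mathbb E\|\Pi\bar\Psi\|^2\le\epsilon$. Summing over the $kT$ queries proves the claim. ∎

### Lemma 6

Call a centre $\zeta$ *inner* if $\|\zeta\|\le6\rho$. There are finitely many inner centres, and we set $e_t=0$ at the others. Let $v^i$ be $v$ with its $i$th sign flipped, and let $\Delta_i(\zeta)=h_{v^i}(\zeta)-h_v(\zeta)$. This vanishes unless $\zeta$ is inner, and $|\Delta_i(\zeta)|\le|\zeta_i|/\sqrt n$. Therefore
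$$\sum_i\Delta_i(\zeta)^2\le36\rho^2/n\qquad\text{for all }v,\zeta.\tag{11}$$

Purify the noise in an environment and defer measurements, obtaining a final state $\Psi_v$. Suppose that $\delta_{v,i}=\|\Psi_{v^i}-R\Psi_v\|$, where $R$ is a unitary on the environment that may depend on $v$ and $i$. Since $R$ does not affect the output,
$$|\mathbb E_v\widehat w_i-\mathbb E_{v^i}\widehat w_i|\le\delta_{v,i}\Big(\sqrt{\mathbb E_v\widehat w_i^2}+\sqrt{\mathbb E_{v^i}\widehat w_i^2}\Big),$$
where $\mathbb E_v$ is expectation given $v$. Pair $v$ with $v^i$ in each coordinate and apply Cauchy–Schwarz. This gives
$$|\mathbb E\langle v,\widehat w\rangle|\le\Big(\frac1n\,\mathbb E\sum_i\delta_{v,i}^2\Big)^{1/2}.\tag{12}$$

**Part (a).** Take $b_t=0$ and use the same noise in all rounds. Its values at the inner centres are independent with density $\chi^2$, where $\chi(a)=\sqrt{2/\theta}\cos(\pi a/\theta)$ on $[-\theta/2,\theta/2]$ and $\chi=0$ elsewhere.

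The environment stores the oracle value at each inner $\zeta$, in the state $\chi(\cdot-h_v(\zeta))$. A query is then a unitary $O$ that does not depend on $v$. On cell $\zeta$, it touches only entry $\zeta$ of the environment.

Let $R_\zeta$ be the plane rotation taking $\chi(\cdot-h_v(\zeta))$ to $\chi(\cdot-h_{v^i}(\zeta))$, and let $R=\bigotimes_\zeta R_\zeta$. Since $\|\chi'\|_2=\pi/\theta$, we have $\|R_\zeta-I\|\le\pi|\Delta_i(\zeta)|/\theta$. On cell $\zeta$, all other factors of $R$ commute with $O$. So for any state $\Psi$,
$$\|(OR-RO)\Psi\|^2\le\frac{4\pi^2}{\theta^2}\sum_\zeta\Delta_i(\zeta)^2\|\Pi_\zeta\Psi\|^2,$$
where $\Pi_\zeta$ projects the query register onto the cell.

The initial states for $v$ and $v^i$ are related by $R$, and $R$ commutes with the algorithm's own operations. By telescoping, $\delta_{v,i}$ is at most the sum of these commutator norms over the at most $kL$ query states of the run with $v$. Those states do not depend on $i$. By Cauchy–Schwarz and (11),
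$$\sum_i\delta_{v,i}^2\le C(kL)^2\rho^2/(n\theta^2).$$
Now apply (12).

**Part (b).** Let all $e_t(\zeta)$ at inner centres be independent and uniform on $[-\theta/2,\theta/2]$. Let the $b_t$ be independent with density $|\chi|^2$, where $\chi$ is now a unit Schwartz function whose Fourier transform is supported in $[-\eta,\eta]$. Choose $\eta>0$ so that $\eta(\theta+6\rho)\le\rho^2/(n\theta)^2$.

Work in the Fourier basis of the value register, with variable $\lambda$. Each round has one query and a fresh environment. That query is an isometry $A_v$ which, on cell $\zeta$, multiplies by $e^{i\lambda h_v(\zeta)}$ and appends
$$e^{i\lambda e(\zeta)}\otimes e^{i\lambda b}\chi(b)\ \in\ L^2(\text{noise})\otimes L^2(\mathbb R).$$

Fix $v$, $i$ and a frequency $\mu\ne0$, and write $\Delta=\Delta_i(\zeta)$. Put
$$a=\frac{\sin(\mu\theta/2)}{\mu\theta/2},\qquad p=1-a^2.$$
For inner $\zeta$, the vectors $e^{i\mu e(\zeta)}-a$ have squared norm $p$. They are orthogonal to each other and to the constant function $1$. So for any angles $\vartheta_\zeta$, there is a unitary $R(\mu)$ that multiplies the vector indexed by $\zeta$ by $e^{i(\vartheta_\zeta+\mu\Delta)}$ and fixes the orthogonal complement of these vectors. It satisfies
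$$z(\zeta,\mu):=e^{-i\mu\Delta}\big\langle e^{i\mu e(\zeta)},R(\mu)e^{i\mu e(\zeta)}\big\rangle=a^2e^{-i\mu\Delta}+pe^{i\vartheta_\zeta}.$$

We choose the angles in two cases.

- If $a^2|\mu\Delta|\le p$, take $\vartheta_\zeta=\arcsin(a^2\sin(\mu\Delta)/p)$. Then $z$ is real, and $|1-z|\le a^2\mu^2\Delta^2/2+a^4\mu^2\Delta^2/p$.
- Otherwise take $\vartheta_\zeta=0$. Then $|1-z|\le a^2|\mu\Delta|\le a^4\mu^2\Delta^2/p$.

In both cases $|1-z|\le2a^2\mu^2\Delta^2/p\le C\Delta^2/\theta^2$. The last step holds because $\sin^2y/(1-(\sin y/y)^2)$ is bounded on $y\ne0$.

Let $R$ apply $R(\mu)$ when the register $b$ has frequency $\mu$. The state $e^{i\lambda b}\chi(b)$ contains only frequencies within $\eta$ of $\lambda$. Hence $A_{v^i}^\dagger RA_v$ is multiplication by a function $\tilde z(\zeta,\lambda)$ that, on inner cells, is within $\eta(\theta+|\Delta|)$ of an average of the values $z(\zeta,\mu)$. On the other cells $\tilde z=1$. Thus
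$$|1-\tilde z(\zeta,\lambda)|\le C\Delta_i(\zeta)^2/\theta^2+\rho^2/(n\theta)^2=:\epsilon_i(\zeta).$$

Consider the overlap $\langle\Psi_{v^i},R^{\otimes t}\Psi_v\rangle$ after $t$ queries. It starts at $1$, and the algorithm's own operations preserve it. By Cauchy–Schwarz, a query changes it by at most $\frac12(\mathbb E_v\epsilon_i(\zeta)+\mathbb E_{v^i}\epsilon_i(\zeta))$. Here $\zeta$ is distributed as the queried cell in the indicated run.

The function $\epsilon_i$ is unchanged when $v$ and $v^i$ are exchanged. By (11), these changes, summed over $i$ and averaged over $v$, are at most $C\rho^2/(n\theta^2)$ per round. Finally, $\delta_{v,i}^2$ is at most twice the distance of the final overlap from $1$. Therefore
$$\mathbb E\sum_i\delta_{v,i}^2\le CL\rho^2/(n\theta^2),$$
and (12) completes the proof. ∎
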